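# Distilling Prices without Demand Curves: Sharp Revenue Guarantees for Prescriptive Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box pricing model can be distilled into a decision tree by querying its demand predictions at every candidate price. Often only its decisions are available: one price per customer, and the probability of a sale at that price. We determine how much revenue this costs relative to the best tree of the same depth. For log-concave demand the worst-case factor is exactly $e$, at every depth. More generally, it equals the area under the upper envelope of the admissible demand curves. If the best tree loses a fraction $\varepsilon$ of the fully personalized revenue, the student loses at most $(6\varepsilon)^{1/3}$, and both the exponent and the constant are optimal. With prices alone, the factor is an explicit constant near $3.67$. These losses persist even if the student only has to choose the segments. For regular demand with prices in $[1,H]$, the factor is $\Theta(\sqrt{\ln H})$, and attaining it requires randomization.

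## 1 Introduction

A firm that prices with a machine learning model may need to replace it by a few rules that can be audited. Biggs, Sun and Ettl (2021) proposed doing so by distillation. An opaque *teacher* predicts demand, and a *student* decision tree assigns one price to each leaf so as to maximize predicted revenue. Their student consults each customer's entire demand curve.

They motivate this design with a two-customer example, in which regressing on the teacher's optimal prices forfeits about half the revenue. The example leaves open why regression fails. Squared error may be the wrong loss, or the teacher's decisions may lack information that a good tree needs. This suggests our question: **how good a tree can be built from the teacher's decisions alone?**

The question also has a practical form. Once a deterministic pricing model is deployed, the sales log contains a single price for each feature vector. No amount of such data identifies the demand curves, but the firm may still want to simplify its policy.

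We show that a simple student is optimal under log-concave demand. It assumes that a discount attracts no new buyers and that any increase loses them all. Our contributions are an exact formula for its guarantee, a sharp cube-root law for its regret, and matching lower bounds against all students. We also solve the case in which only prices are revealed, and show that this pessimistic student stops being optimal for regular demand.

## 2 Related literature

Hinton et al. (2015) argued that a teacher's full predictions carry information that its hard labels omit. We quantify that information in the pricing framework of Biggs, Sun and Ettl (2021), whose regret bound requires a teacher that is accurate at all prices.

The closest guarantee is due to Gallego and Berbeglia (2021). If personalized prices lie in $[1,H]$, one price earns a $1/(1+\ln H)$ share of personalized revenue. Their proof uses only personalized prices and sale probabilities, and to our knowledge it gives the best previous bound for our problem. It is tight against full personalization, even for inelastic demand. Comparing with the best tree lets us remove the dependence on $H$. Bergemann et al. (2022) obtain a factor of two for uniform pricing when profits are concave on a common support.

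Our student's objective is the worst-case revenue of Chen et al. (2021), applied to trees. They prove a guarantee of $\min\{1/2,\rho\}$ for one market with uniformly random historical prices, where $\rho$ is the ratio of the optimal price to theirs. Biggs (2022) obtains $0.772$ for log-concave contextual demand, using known propensities and overlap. Bian et al. (2024) use monotonicity to bound demand at unobserved prices, and Allouah et al. (2021) price one market from one point on its demand curve. Here many different curves must share each price, and each is observed only at the teacher's choice.

Several ingredients have precedents. The constant $e$ also bounds the ratio of mean valuation to monopoly revenue under a monotone hazard rate (Dhangwatnotai et al., 2015). Our cube-root upper bound parallels the variance bound of Muñoz Medina and Vassilvitskii (2017). The term *distortion*, and mixing a score-based rule with a uniform lottery, come from voting (Procaccia and Rosenschein, 2006; Boutilier et al., 2015). Our segmentation lower bounds use coset coding (Ozarow and Wyner, 1984). Proposition 1 is a quantitative relative of the impossibility result of Mohri and Muñoz Medina (2014) for convex losses.

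## 3 Methodology

### 3.1 Problem formulation

An item has features $X\in[0,1]^d$, drawn from an arbitrary distribution, which may be empirical. It sells at price $p$ with probability $f(X,p)$, which is nonincreasing in $p$. Let $\mathcal T(k)$ be the axis-aligned trees of depth at most $k$ with one price per leaf. Write
$$R(\tau)=E[\tau(X)f(X,\tau(X))],\qquad \mathrm{OPT}_k=\sup_{\tau\in\mathcal T(k)}R(\tau).$$

The teacher prescribes a price $\pi(x)>0$, at which the sale probability is $q(x)=f(x,\pi(x))>0$. We call $(\pi(x),q(x))$ the *label* of $x$. The teacher earns $w(x)=\pi(x)q(x)$, and we assume $W=E[w(X)]<\infty$. The rest of the demand curve is described by its *shape*
$$g_x(t)=f(x,t\pi(x))/q(x).$$
The shape $\mathbf 1\{t\le1\}$ is called *inelastic*.

A student knows the distribution of $X$ and the labels, and returns a possibly random tree $\hat\tau\in\mathcal T(k)$. Its *distortion* on a class of instances is the supremum of $\mathrm{OPT}_k/E[R(\hat\tau)]$. The optimal distortion is the infimum over students. Some lower bounds also allow *repricing*: the student chooses only the partition, and each leaf then receives its best price under $f$.

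The *pessimistic student* maximizes
$$\underline R(\tau)=E\big[q(X)\,\tau(X)\,\mathbf 1\{\tau(X)\le\pi(X)\}\big]\tag{1}$$
over $\mathcal T(k)$. Let $\underline R^*$ be the supremum. Monotonicity gives $R\ge\underline R$, so this student earns at least $\underline R^*$. We suppress the arbitrarily small error incurred when a supremum is not attained.

### 3.2 Approximation guarantees

Our main case is given by two assumptions.

**Assumption 1.** For every $x$, the price $\pi(x)$ maximizes $pf(x,p)$.

**Assumption 2.** For every $x$, the function $f(x,\cdot)$ is log-concave.

Linear, logit and probit demand satisfy Assumption 2, with coefficients that may depend arbitrarily on $x$. Section 4.2 relaxes both assumptions. All proofs are in the supplementary material.

**Theorem 1 (area formula).** Let $\mathcal G$ be a family of bounded nonincreasing functions $g:(0,\infty)\to[0,\infty)$ with $g(1)=1$ that contains the inelastic shape. Suppose that
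$$A=\int_0^\infty\sup_{g\in\mathcal G}g(t)\,dt<\infty .$$
On instances with shapes in $\mathcal G$:

1. $\mathrm{OPT}_k\le A\,\underline R^*$.
2. For every $k\ge0$ and $d\ge1$, no student has distortion below $A$.
3. With repricing, the supremum of the optimal distortion over $k$ and $d$ is still $A$.

Under Assumptions 1 and 2, $A=e$.

Thus the full demand curves are worth exactly a factor $e$ in the worst case. By part 3, this whole factor can be lost in the choice of segments.

Distillation is most attractive when some tree nearly matches the teacher. The same student is also optimal in that regime.

**Theorem 2 (cube-root law).** Under Assumptions 1 and 2, if $\mathrm{OPT}_k\ge(1-\varepsilon)W$, then
$$\underline R^*\ge\big(1-(6\varepsilon)^{1/3}\big)W.$$
Conversely, as $\varepsilon\to0$, there are $k$ and $d$ for which every student loses at least $(1-o(1))(6\varepsilon)^{1/3}W$ against the teacher, in expectation, on some such instance. This holds with repricing, and with teacher prices that differ by a factor of only $1+o(1)$.

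To see where the exponent comes from, suppose the best tree overprices a share $\delta$ of the items by about $\delta$. If their demand is smooth, this costs about $\delta^3$. The student cannot tell which items tolerate an increase. It must either discount by $\delta$ or risk losing a share $\delta$ of its sales.

The regression student of Biggs, Sun and Ettl sees only $\pi(x)$. Prices alone suffice if everyone buys at price zero. Let $u(t)=te^{1-t}$. Let $B_1,B_2,\dots$ be independent with distribution function $u$ on $[0,1]$, and set $T_0=1$ and $T_j=1/(B_1\cdots B_j)$.

**Theorem 3 (prices alone).** Suppose Assumptions 1 and 2 hold, $f(x,0+)=1$, and the student sees $\pi$ but not $q$. For every $k$ and $d$, the optimal distortion is
$$C_0=e\sum_{j\ge0}E[u(T_j)].$$
It is attained by maximizing $E[\tau e^{-\tau/\pi}\mathbf 1\{\tau\le\pi\}]$. With repricing, the supremum over $k$ and $d$ is still $C_0$.

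Numerically, the series begins $1+0.308+0.040+0.003$, giving $C_0\approx3.67$.

Demand is *regular* if $1/f(x,\cdot)$ is convex. Revenue is then unimodal, but the area in Theorem 1 is infinite, and the price range matters.

**Theorem 4 (regular demand).** Suppose Assumption 1 holds, $\pi(x)\in[1,H]$, and $M=\ln H>4$. For every $k$ and $d$:

1. For regular demand, the optimal distortion lies between $\sqrt M-2$ and $2\sqrt M+1$.
2. For regular demand and deterministic students, it lies between $M/2$ and $1+M$.
3. With no restriction on shapes, it equals $1+M$.

The student in part 1 flips a fair coin between the pessimistic tree and a single price whose logarithm is uniform on $[0,M]$. The upper bound $1+M$ is that of Gallego and Berbeglia.

### 3.3 Fitting the student from labels or sales logs

For a set $S$ of training items, the splitting criterion of Biggs, Sun and Ettl is $\mathcal R(S)=\max_p\sum_{i\in S}pf(x_i,p)$. Objective (1) replaces it by
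$$\underline{\mathcal R}(S)=\max_p\;p\sum_{i\in S}q(x_i)\mathbf 1\{p\le\pi(x_i)\},$$
which is computed by sorting the teacher's prices. Theorem 1 at depth zero gives $\underline{\mathcal R}(S)\le\mathcal R(S)\le A\,\underline{\mathcal R}(S)$ for every $S$. A tree that maximizes (1) within a factor $\alpha$ earns at least $\mathrm{OPT}_k/(\alpha A)$. We do not claim such a factor for greedy splitting.

Observed sales can stand in for $q$.

**Corollary 1.** Suppose $\pi\le\bar p$. Let $(x_i,p_i,y_i)_{i\le n}$ be independent records with $p_i=\pi(x_i)$ and sale indicators $y_i$. Let $\hat\tau$ maximize $\sum_i y_i\tau(x_i)\mathbf 1\{\tau(x_i)\le p_i\}$ over trees in $\mathcal T(k)$ with prices in $\{0,\bar p/n,\dots,\bar p\}$. Then
$$E[R(\hat\tau)]\ge\underline R^*-4\bar p\sqrt{2^k\ln\big(d(n+1)^2\big)/n}.$$

Theorems 1 and 2 therefore apply to logs with no price experimentation. Their lower bounds apply at every sample size, because a student can simulate the log from the labels.

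## 4 Comparative results

The comparisons in this section are analytical.

### 4.1 Benchmarks

Under Assumption 1, charging everyone the lowest teacher price has distortion at most $H$. In the worst case, convex regression does no better.

**Proposition 1.** Let $\mathcal L(p;\pi,q)$ be finite and convex in $p$, with a unique minimizer for each label. For all $H>1$ and $\eta>0$, there is an inelastic market with $\pi\in\{1,H\}$ in which some minimizer of $E[\mathcal L]$ earns at most $(1+\eta)\mathrm{OPT}_0/H$.

This covers squared error with any positive weights and any fixed discount. It also settles the question raised by the two-customer example. The choice of loss can cost an unbounded factor, while the missing information costs at most $e$ under Assumptions 1 and 2.

### 4.2 Results on demand families

Table 1 evaluates the area formula. The first three rows use Assumption 1. In the last row the teacher is imperfect: it earns at least $1/\gamma$ of each item's optimal revenue, where $\gamma>1$. There $a<1<b$ are the two solutions of $e^{h-1}/h=\gamma$.

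*Table 1. Optimal distortion at every depth.*

| Demand | Distortion |
|---|---|
| Concave where positive | $2$ |
| Log-concave | $e$ |
| $f^{-\lambda}$ convex, $0<\lambda<1$ | $(1-\lambda)^{-1/\lambda}$ |
| Log-concave, imperfect teacher | $\gamma(e+2-a+\ln b)-1$ |

As $\gamma\to1$, the last entry is $e+2\sqrt{2(\gamma-1)}+O(\gamma-1)$.

## 5 Conclusion

Under log-concave demand, an optimal teacher's prices and sale probabilities determine the value of every segmentation within a factor $e$. One pessimistic objective attains both the best revenue ratio and the best asymptotic regret.

These are worst-case results. The lower bounds $e$ and $C_0$ use widely spread prices. The lower bounds with repricing, including that of Theorem 2, use deep trees and specially constructed features. We have not determined the exact distortion for a fixed $H$ under log-concavity, or the leading constant for regular demand.

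# Supplementary Material

Throughout, $\ell(t)=t\,\mathbf 1\{t\le1\}$, so that $\underline R(\tau)=E[w\,\ell(\tau/\pi)]$.

## A A Toy Example

We prove Proposition 1. Take two inelastic types with $q=1$ and teacher prices $1$ and $H$. Let $m_1$ and $m_H$ minimize their losses.

If $m_1>1$, regression earns nothing on a market of low types. If $m_H\le1$, it earns at most $1/H$ of the optimum on a market of high types.

Otherwise choose $p_0\in(1,m_H)$ with $p_0\le1+\eta$. At $p_0$ the low type's loss has a positive subgradient and the high type's loss has a negative one. So $p_0$ minimizes the expected loss for some share $\alpha\in(0,1)$ of high types. It earns at most $\alpha p_0$, whereas the price $H$ earns $\alpha H$. ∎

## B Proof of Theorem 1

The upper bound uses only that dividing all leaf prices by a constant gives another tree.

**Lemma 1.** Suppose $\psi(t)\le tG(t)$, where $G\ge0$ is nonincreasing and integrable on $(0,\infty)$. Then every $\sigma\in\mathcal T(k)$ satisfies
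$$E[w\,\psi(\sigma/\pi)]\le\underline R^*\int_0^\infty G .$$

*Proof.* Replace $G$ by its left-continuous version, which is no smaller and has the same integral. Then $G(t)=\kappa([t,\infty))$ for a measure $\kappa$, and
$$tG(t)=\int\ell(t/s)\,s\,\kappa(ds),\qquad\int s\,\kappa(ds)=\int_0^\infty G.$$
Hence $E[w\,\psi(\sigma/\pi)]\le\int\underline R(\sigma/s)\,s\,\kappa(ds)\le\underline R^*\int_0^\infty G$. ∎

Part 1 follows with $G=\sup_{g\in\mathcal G}g$ and $\psi(t)=tG(t)$.

The next lemma forces a tree to choose among given segmentations.

**Lemma 2.** Let $K\ge2$ be a power of two and $k=K-1$. Suppose an item has a type $\theta\in[0,1)$ and signals $\xi_1,\dots,\xi_N\in[K]$, with any joint law. There are features determining $(\theta,\xi)$ with two properties.

1. Each $\xi_a$ is computed by a tree of depth $k$.
2. Each tree partition of depth at most $k$ has a probability vector $(\omega_a)$ such that, for all leaf prices and all demand depending only on $(\theta,\xi)$, it earns at most $\sum_a\omega_aR_a$. Here $R_a$ is the best revenue of a policy depending only on $\xi_a$.

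*Proof.* Identify $[K]$ with a vector space over $\mathbb F_2$. For each $a$, create a group of $K-1$ bits $(b_z)_{z\ne0}$, uniform subject to $\sum_zb_zz=\xi_a$. Add a last group of $k+1$ numbers in $[0,1)$, uniform subject to having sum $\theta$ modulo one. Make the groups independent given $(\theta,\xi)$. Reading group $a$ proves property 1.

Condition on $(\theta,\xi)$. Any $k$ numbers in the last group are jointly uniform. In a bit group, the parity of a nonempty set $I$ is unbiased unless $I=\{z:\langle c,z\rangle=1\}$ for some $c\ne0$. Such a set has $K/2$ elements. Hence any set of fewer than $K/2$ bits is jointly uniform.

The path to a leaf $l$ makes at most $K-1$ tests, so it reads $K/2$ or more bits from at most one group. Call that group $a(l)$, choosing arbitrarily if there is none. Since leaves are product sets,
$$P(X\in l\mid\theta,\xi)=\varphi_l(\xi_{a(l)})$$
for some function $\varphi_l\ge0$. Put $\Phi_a=\sum_{l:a(l)=a}\varphi_l$. The encoding is defined for every $\xi\in[K]^N$, so $\sum_a\Phi_a(\xi_a)=1$ on all of $[K]^N$. Varying one coordinate shows that each $\Phi_a$ is a constant $\omega_a$. With leaf prices $p_l$, the revenue is
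$$\sum_a\sum_{v\in[K]}\sum_{l:a(l)=a}\varphi_l(v)\,E[p_lf(X,p_l);\,\xi_a=v]\le\sum_a\omega_aR_a.\qquad∎$$

**Lemma 3.** Let $\mu$ be a finite measure on $[\alpha,\beta]\subset(0,\infty)$. Let $\phi_0$ and $(\phi_t)_{t\in[\alpha,\beta]}$ be curves chosen measurably from a finite set. Suppose that, for each such curve $\phi$ and each $\pi>0$, the demand $\phi(p/\pi)$ is admissible with teacher price $\pi$, and that what the student sees does not depend on $\phi$. Suppose also that $v\phi(v)\to0$ as $v\to\infty$. Put
$$U=\int t\,\phi_t(t)\,\mu(dt),\qquad V=\sup_{s>0}\int st\,\phi_0(st)\,\mu(dt),$$
and assume $V>0$. Then the optimal distortion is at least $U/V$ for every $k$ and $d$. With repricing, its supremum over $k$ and $d$ is at least $U/V$.

*Proof.* We use unnormalized masses, which does not affect ratios. For large $\Lambda$, *block* $j$ consists of items indexed by $t$, with teacher price $\Lambda^j/t$ and mass $t\Lambda^{-j}\mu(dt)$. A *plain* block uses the curve $\phi_0$. A *planted* block uses $\phi_t$ for item $t$. The student cannot distinguish them.

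At price $s\Lambda^j$, block $j$ earns $\int st\,\phi(st)\,\mu(dt)$, where $\phi$ is the curve of item $t$. This is at most $V$ if the block is plain. It equals $U$ at $s=1$ if the block is planted. In both cases it is bounded by a constant $\bar U$ and tends to zero as $s\to0$ or $s\to\infty$. So, for a fixed number of blocks and $\Lambda\to\infty$, all blocks except the one nearest to the price on a logarithmic scale contribute $o(1)$, uniformly in the price.

*Fixed depth.* Take $N$ blocks and plant one uniformly at random. Then $\mathrm{OPT}_k\ge U$, while any fixed price earns at most $V+\bar U/N+o(1)$ in expectation.

Let the first feature be uniform on $[0,1]$ and the others constant. Divide $[0,1]$ into $P$ equal intervals and place a scaled copy of the whole market in each. A tree cuts fewer than $2^k$ intervals and charges a single price on each of the rest. The cut intervals contribute $O(2^k/P)$. Let $P$, then $\Lambda$, then $N$ tend to infinity. Some planting is at least as bad for the student as the average, which proves the first claim. We call this arrangement the *periodic layout*.

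*Repricing.* Choose a power of two $K\ge\max\{2,\bar U/V\}$. Take $NK$ blocks at distinct scales, indexed by $(a,v)\in[N]\times[K]$. An item in block $(a,v)$ has $\xi_a=v$, and its other signals are independent and uniform. Apply Lemma 2, with $\theta$ encoding the block and $t$. Plant the $K$ blocks $(a^*,v)$ for a uniformly random $a^*$. Segmenting by $\xi_{a^*}$ earns at least $KU$.

The segment $\{\xi_a=v\}$ consists of block $(a,v)$ and a share $1/K$ of every block with a different first index. For $a\ne a^*$, its best price earns at most $\max\{V,\bar U/K\}+o(1)=V+o(1)$. For $a=a^*$, it earns at most $\bar U+o(1)$. The student's vector $\omega$ is independent of $a^*$, so its expected revenue is at most $K(V+\bar U/N+o(1))$. Let $\Lambda$ and then $N$ tend to infinity. ∎

To prove parts 2 and 3, write $\bar g=\sup_{g\in\mathcal G}g$ and take $\mu(dt)=dt/t$ on $[\alpha,\beta]$. Partition this range into short intervals. On each, let $g_t$ be a fixed member of $\mathcal G$ that nearly attains $\bar g$ at the right endpoint. By monotonicity, $\int_\alpha^\beta g_t(t)\,dt$ can be made arbitrarily close to $\int_\alpha^\beta\bar g$.

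Set $\phi_t=cg_t$ and $\phi_0=c\,\mathbf 1_{(0,1]}$, with $c>0$ small enough that these are probabilities. All labels have $q=c$, and $vg_t(v)\to0$ because $g_t$ is monotone and integrable. We have
$$U=c\int_\alpha^\beta g_t(t)\,dt,\qquad V\le c\sup_s\int_0^{1/s}s\,dt=c.$$
Apply Lemma 3 and let $\alpha\to0$ and $\beta\to\infty$. ∎

**The areas in Table 1.** For the first three rows, let $\Psi(y)$ be $y$, $\ln y$ or $-y^{-\lambda}$. Then $\Psi\circ g$ is concave where $g>0$, and Assumption 1 gives $g(v)\le1/v$. If $g(t)>0$ and $0<\eta<1$, then
$$\eta\,[\Psi(g(t))-\Psi(1)]\le\Psi\Big(\frac1{1+\eta(t-1)}\Big)-\Psi(1).$$
Dividing by $\eta$ and letting $\eta\to0$ gives $\Psi(g(t))\le\Psi(1)+\Psi'(1)(1-t)$. The resulting bounds on $g$ are
$$(2-t)_+,\qquad e^{1-t},\qquad(1-\lambda+\lambda t)^{-1/\lambda}.$$
Each belongs to its class, so each is the envelope. Integration gives the first three entries.

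In the last row the constraint is $tg(t)\le\gamma$. For $t\ne1$ the envelope is
$$\bar g(t)=\begin{cases}e^{b(1-t)}&t\le1/b,\\ \gamma/t&1/b<t<1,\\ \min\{1,\gamma/t\}&1<t<1/a,\\ e^{a(1-t)}&t\ge1/a.\end{cases}$$
The two exponentials are admissible. Exceeding either on its range would, by log-concavity, give revenue above $\gamma$ at $1/b$ or $1/a$. The middle bounds follow from the constraint and monotonicity.

To attain a middle bound at $t$, define $h$ by $e^{h(1-t)}=\bar g(t)$. If $t<1$, then $h\ge b$, and we use $v\mapsto\min\{\gamma/t,e^{h(1-v)}\}$. If $t>1$, then $0\le h\le a$, and we use $v\mapsto e^{h(1-v)}\mathbf 1\{v\le t\}$. In both cases revenue peaks at $t$, so the curve is admissible. The four pieces have areas $\gamma(e-1)$, $\gamma\ln b$, $\gamma-1+\gamma(1-a)$ and $\gamma$. ∎

## C Proof of Theorem 2

**Upper bound.** Normalize $W=1$ and write $\underline R^*=1-\delta$, where $0\le\delta\le1$. Put $c=u(1+\delta)$ and define the nonincreasing function
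$$G(t)=\begin{cases}(1-c)/c&t\le1,\\(u(t)-c)_+/t&t>1.\end{cases}$$
We claim that $u(t)-c\le tG(t)$. This is clear for $t>1$, and follows from $u\le1$ for $c\le t\le1$. For $t<c$, the function $(u(t)-c)/t$ has derivative $(c-tu(t))/t^2>0$, so the bound at $c$ suffices.

Since $R(\sigma)\le E[w\,u(\sigma/\pi)]$, Lemma 1 gives
$$1-\varepsilon\le c+(1-\delta)\int_0^\infty G.$$
From $-u'(1+y)=ye^{-y}$ and integration by parts,
$$1-c=\int_0^\delta ye^{-y}\,dy,\qquad\int_1^\infty G=\int_0^\delta ye^{-y}\ln(1+y)\,dy.$$
Therefore
$$\varepsilon\ge\int_0^\delta ye^{-y}\Big[1-(1-\delta)\Big(\frac1c+\ln(1+y)\Big)\Big]dy.$$
We have $1/c=e^\delta/(1+\delta)\le1+\delta^2/2$ and $\ln(1+y)\le y$. So the bracket is at least $(1-\delta)(\delta-y)+\delta^2(1+\delta)/2$, which is nonnegative. Using $e^{-y}\ge1-y$,
$$\varepsilon\ge(1-\delta)\Big(\frac{\delta^3}6-\frac{\delta^4}{12}\Big)+\frac{\delta^2(1+\delta)}2\Big(\frac{\delta^2}2-\frac{\delta^3}3\Big)=\frac{\delta^3}6(1+\delta^2-\delta^3)\ge\frac{\delta^3}6 .$$

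**Lower bound.** For small $\delta$, set $m=N=\lceil1/\delta\rceil$ and $h=\delta/m$. Let $K$ be the power of two in $[m\delta^{-1/2},2m\delta^{-1/2})$.

An item has an index $J\in\{1,\dots,K-m\}$, with mass proportional to $e^{-hJ}$, and label $(\pi,q)=(e^{hJ},1)$. Teacher prices differ by a factor of at most $e^{2\sqrt\delta}$. All probabilities over items below are weighted by teacher revenue. Under this weighting $J$ is uniform, and losses are fractions of $W$.

Let $Z_1,\dots,Z_N$ be independent of each other and of $J$, with
$$P(Z_a=0)=1-\delta,\qquad P(Z_a=i)=h\quad(1\le i\le m).$$
Apply Lemma 2 to the signals $\xi_a=J+Z_a$, with $\theta$ encoding $J$. For a uniformly random $a^*$, give each item the shape
$$g(t)=\min\{1,e^{1-t}\}\,\mathbf 1\{t\le e^{hZ_{a^*}}\}.$$
Assumptions 1 and 2 hold, and the labels do not depend on $a^*$. Since $1-u(e^z)\sim z^2/2$ as $z\to0$, the tree charging $e^{h\xi_{a^*}}$ loses
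$$\sum_{i=1}^mh\,\big(1-u(e^{hi})\big)=(1+o(1))\,\delta^3/6.\tag{2}$$

Now fix $a\ne a^*$ and a segment $\{\xi_a=v\}$ with $m<v\le K-m$. These segments have total probability $(K-2m)/(K-m)$. Within each, $Z_a$ and $Z_{a^*}$ keep their original joint law. Count only the losses on items with $Z_{a^*}=0$, which are inelastic and form a share $1-\delta$. All other losses are nonnegative.

Write the segment's price as $e^{hv-y}$. If $y<0$, none of these items sells. If $y\ge0$, those with $Z_a=0$ lose a fraction $1-e^{-y}$, and those with $hZ_a>y$ do not sell. Since $P(hZ_a>y)\ge(\delta-y)_+$, their average loss is at least
$$(1-\delta)(1-e^{-y})+(\delta-y)_+\ge(1-\delta)(1-e^{-\delta}).$$
This holds for every price. By Lemma 2 and $E[\omega_{a^*}]=1/N$, every student, even with repricing, loses in expectation at least
$$\Big(1-\frac1N\Big)\frac{K-2m}{K-m}(1-\delta)^2(1-e^{-\delta})=(1-o(1))\,\delta.$$
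Finally, choose $\delta=(1-o(1))(6\varepsilon)^{1/3}$ so that (2) is at most $\varepsilon$. ∎

## D Proof of Theorem 3

Put $\phi(t)=f(x,t\pi(x))$. Section B gives $\phi(t)\le qe^{1-t}$. Letting $t\to0$ shows $q\ge1/e$, and log-concavity gives $\phi(t)\ge q^t\ge e^{-t}$ for $t\le1$. Hence
$$\phi_-(t):=e^{-t}\mathbf 1\{t\le1\}\ \le\ \phi(t)\ \le\ \min\{1,e^{1-t}\}=:\phi_+(t).$$
Both bounds are admissible curves with optimal price $1$. Write $r_\pm(t)=t\phi_\pm(t)$. The proposed student maximizes $R_-(\tau)=E[\pi\,r_-(\tau/\pi)]$, which is at most $R(\tau)$.

The series for $C_0$ converges because $u(t)\le2/t$ and $E[1/T_j]=(E B_1)^j$. If $T_j\le s$, then
$$P(T_{j+1}>s\mid T_j)=u(T_j/s)=e\,r_-(T_j/s).$$
Since $T_j$ increases to infinity almost surely, we obtain the renewal identity
$$e\sum_{j\ge0}E[r_-(T_j/s)]=\sum_{j\ge0}P(T_j\le s<T_{j+1})=\mathbf 1\{s\ge1\}.\tag{3}$$

**Upper bound.** Let $S\ge1$ be independent of the $B_j$, with $P(S\ge t)=u(t)$ for $t\ge1$. Define
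$$F(t)=e\sum_{j\ge0}E\big[r_-(tT_j/S);\,T_j\le S\big].$$
For $t\ge1$ the restriction $T_j\le S$ is redundant, so (3) with $s=S/t$ gives $F(t)=u(t)=r_+(t)$. Also $F(t)/t$ is nonincreasing, so $F(t)\ge t=r_+(t)$ for $t<1$.

Thus $r_+$ is dominated by a mixture of rescaled copies of $r_-$, with total weight $e\sum_jP(T_j\le S)=C_0$. Rescaling leaf prices as in Lemma 1 gives $R(\sigma)\le C_0\sup_\tau R_-(\tau)$ for every $\sigma\in\mathcal T(k)$.

**Lower bound.** Apply Lemma 3 with $\phi_0=\phi_-$ and $\phi_t=\phi_+$. Let $\mu$ be the sum of the laws of the $T_j$, restricted to $[1,\beta]$. It is finite because $P(T_j\le\beta)\le\beta(EB_1)^j$. Identity (3) gives $V\le1/e$, and $U\to C_0/e$ as $\beta\to\infty$. ∎

## E Proof of Theorem 4

**Upper bounds.** Apply Lemma 1 with $\sigma\equiv H$, $\psi=\mathbf 1_{[1,H]}$ and $G(t)=\min\{1,1/t\}\mathbf 1\{t\le H\}$. This gives $\mathrm{OPT}_k\le W\le(1+M)\underline R^*$.

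For regular demand, each set $\{p:pf(x,p)\ge c\}=\{p:c/f(x,p)\le p\}$ with $c>0$ is an interval, so revenue is unimodal. We may therefore clip the prices of any tree $\sigma$ to $[1,H]$ without loss. Put
$$D=\sqrt M,\qquad z=\ln(\sigma/\pi),\qquad\rho=\sigma f(X,\sigma)/w\in[0,1].$$
The log-uniform price falls between $\pi$ and $\sigma$ with probability $|z|/M$, and then earns at least $w\rho$. Its expected revenue $R_{\rm unif}$ is thus at least $E[w\rho|z|]/M$. Moreover,
$$\rho\le\rho|z|/D+(1-|z|/D)_+ .$$

Let $\psi(t)=(1-|\ln t|/D)_+$. The function $\psi(t)/t$ is nondecreasing up to $t_0=e^{1-D}$ and nonincreasing afterwards. Its least nonincreasing majorant has integral
$$\psi(t_0)+\int_{1-D}^D(1-|z|/D)\,dz=D+\frac1{2D}.$$
Lemma 1 now gives
$$R(\sigma)\le D\,R_{\rm unif}+\Big(D+\frac1{2D}\Big)\underline R^*\le(2D+1)\,\frac{R_{\rm unif}+\underline R^*}2 .$$

**Lower bounds.** We analyze a single price. The periodic layout from Lemma 3 extends each bound to all $k$ and $d$.

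Index items by $z\in[0,M]$ with Lebesgue mass, and give them labels $\pi=e^z$ and $q=1/\pi$. If all are inelastic, any price earns at most $1$. For $1\le a\le\pi\le b$, the revenue curve
$$r_{a,b}(p)=\min\{p/a,1\}\,\mathbf 1\{p\le b\}$$
comes from regular demand and is consistent with the label. It dominates the inelastic curve $r_{\pi,\pi}$, and $\int r_{a,b}(p)\,dp/p=1+\ln(b/a)$.

*Part 1.* Draw $\zeta$ uniformly from $[D,M-D]$. Give each item with $|z-\zeta|\le D$ the curve $r_{a,b}$ with $\{a,b\}=\{e^z,e^\zeta\}$, and leave the rest inelastic. The price $e^\zeta$ earns at least $2D$.

The extra revenue over the inelastic market at price $e^y$ has the form $\chi(y-\zeta)\ge0$, where $\int\chi=\int_{-D}^D|z|\,dz=D^2$. A price chosen without knowing $\zeta$ therefore earns at most $1+D^2/(M-2D)$ in expectation. The ratio is at least $D(D-2)/(D-1)\ge D-2$.

*Part 2.* Suppose the student charges $e^y$. If $y\ge M/2$, give the items with $z<M/2$ the curve $r_{1,\pi}$. Otherwise give the items with $z\ge M/2$ the curve $r_{\pi,H}$. The student still earns at most $1$, while the price $1$ or $H$, respectively, earns at least $M/2$. In the periodic layout, make this choice leaf by leaf, and let the benchmark reuse the student's partition.

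*Part 3.* Add a unit mass at $z=M$. The total mass is $1+M$, and the inelastic market still yields at most $1$ at any price. For a uniformly random $j\in[N]$, give every item the revenue curve
$$\max\{\ell(p/\pi),\ \ell(p/(2^jH))\}.$$
Demand is nonincreasing and $\pi$ remains optimal. The price $2^jH$ earns $1+M$. Since $\sum_j\ell(p/(2^jH))\le2$, any fixed price earns at most $1+2(1+M)/N$ in expectation. Let $N\to\infty$. ∎

## F Proof of Corollary 1

Let $\widehat R$ be the empirical objective divided by $n$. Then $E[\widehat R(\tau)]=\underline R(\tau)$ for each fixed $\tau$. Capping prices at $\bar p$ and rounding them down to the grid lowers $\underline R$ by at most $\bar p/n$. Hence $E[\widehat R(\hat\tau)]\ge\underline R^*-\bar p/n$.

Each internal node divides the sample in at most $d(n+1)$ ways, and each leaf has $n+1$ possible prices. So the vector of summands takes at most $\mathcal N=(d(n+1)^2)^{2^k}$ values, with entries in $[0,\bar p]$. For such a class, symmetrization and Massart's finite-class lemma give
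$$E\sup_\tau\big(\widehat R(\tau)-\underline R(\tau)\big)\le2\bar p\sqrt{2\ln\mathcal N/n}.$$
The claim follows from $R\ge\underline R$, $\ 1/n\le\sqrt{\ln\mathcal N/n}$ and $1+2\sqrt2<4$. ∎
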